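\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{coro}[theorem]{\bf Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bE{\mathbb E}
\def\bz{{\bf z}}
\def\bx{{\bf x}}
\def\cC{{\cal C}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cM{{\cal M}}
\def\cP{{\cal P}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\cV{{\cal V}}
\def\cY{{\cal Y}}
\def\tr{\operatorname{tr}}
\def\ran{\operatorname{ran}}
\newcommand{\fn}[1]{\|#1\|_{\cF}}

\begin{document}

\title{\bf The Optimal Sampling Error of Operator-valued Reproducing Kernels}
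\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well one can learn with a given operator-valued reproducing kernel. The question arises in multi-task learning, where the decision to refine a kernel rests on the balance between approximation error and sampling error. For every bounded kernel, input distribution and separable output space, the minimax sampling error under the square loss is characterized up to an absolute constant and a term of order $1/n$. It is governed by a new {\it capacity}, the least squared norm of a feature map whose symmetric part is the ridge smoother. A second formula gives the minimax risk in the absence of approximation error, and for that problem an algorithm is provided that does not use the input distribution. Neither formula assumes a trace condition, a product structure or any decay of eigenvalues. It follows that the standard kernel methods are not optimal in general. There is a translation invariant kernel for which every algorithm with values in its reproducing kernel Hilbert space has sampling error of order at least $n^{-1/2}$, while an algorithm with values in the space of a refinement achieves the order $1/n$. With $d$ tasks, the largest possible ratio is of order $\sqrt d$.
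\end{abstract}

\noindent{\bf Keywords}: operator-valued reproducing kernels, multi-task learning, sampling error, capacity, minimax rates, refinement, translation invariant kernels.

\section{Introduction}

A kernel method learns a function from finitely many examples by searching a reproducing kernel Hilbert space (RKHS). Its error has two parts \cite{CS}. The approximation error measures the distance from the target to the functions searched, and causes underfitting when it is large. The sampling error measures the price of having only $n$ examples, and causes overfitting when it is large. For scalar-valued kernels the second part is well understood. It is controlled by the eigenvalues of the integral operator of the kernel, and regularized least squares attains the optimal rates under the usual assumptions \cite{BM,CD,Mendelson}.

In multi-task learning the target takes values in a Hilbert space $\Lambda$ and the kernel is operator-valued \cite{EMP,MP}. Xu, Zhang and Zhang \cite{XZZ} proposed to treat underfitting and overfitting by passing between a kernel and a {\it refinement} of it, that is, a kernel whose RKHS contains the given one isometrically. They characterized refinements and tested the method numerically. Their proposal rests on the principle that the sampling error is governed by a capacity of the RKHS, which grows with the space. To act on this principle one needs to know what the capacity of an operator-valued kernel is.

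Existing answers cover special kernels. Caponnetto and De Vito \cite{CD} bounded the error of regularized least squares by the effective dimension when the values of the kernel are of trace class. Their matching lower bound requires $\dim\Lambda<\infty$. Li, Meunier, Mollenhauer and Gretton \cite{LMMG} obtained optimal rates independent of $\dim\Lambda$ for the product of a scalar-valued kernel and a fixed operator, and \cite{MSMGL} treated spectral algorithms in that setting. Stochastic gradient descent and random features with operator-valued kernels were analyzed in \cite{YS} and \cite{NM}. The need for a complexity measure suited to infinite-dimensional outputs is stressed in \cite{ST}. We know of no earlier matching upper and lower bounds for a general operator-valued kernel.

The purpose of this paper is to supply them. Let $T$ be the integral operator of the kernel with respect to the input distribution $\rho$. Among all operators of the form $Bg=\int B(x)g(x)d\rho(x)$ on the space of square-integrable $\Lambda$-valued functions, we look for the cheapest one whose symmetric part is the ridge smoother:
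$$
\cC(\lambda):=\inf\Bigl\{\int\|B(x)\|^2d\rho(x):\ \frac{B+B^*}2=T(T+\lambda I)^{-1}\Bigr\}.
$$
Our main result, Theorem \ref{main}, shows that the minimax sampling error is of the order of $\inf_\lambda\{\lambda+\cC(\lambda)/n\}$, with absolute constants. Theorem \ref{well} does the same for the minimax risk when the target lies in the unit ball of the RKHS. The algorithms behind these two theorems use $\rho$. For the second problem, Theorem \ref{free} gives an algorithm that does not.

For a single task the best $B$ is self-adjoint, and $\cC(\lambda)$ depends on the eigenvalues alone. For many tasks the skew-adjoint part of $B$ can lower the cost enormously, and this has three consequences (Theorem \ref{example}). Firstly, regularized least squares may converge at the rate $n^{-1/2}$ when $1/n$ is possible, even without approximation error. These are the slowest and the fastest minimax rates that a bounded kernel can have. Secondly, refinement may be necessary against overfitting. To compete with the unit ball of an RKHS at the optimal rate, an algorithm may have to leave that RKHS. Thirdly, the orthogonal sum of two spaces that are each learnable at the rate $1/n$ may be learnable only at the rate $n^{-1/2}$.

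Several ideas are borrowed. Linear estimators are known to be nearly minimax on ellipsoids and related sets \cite{DLM}, also when the noise covariance is uncertain \cite{JN} or the design is random \cite{PWX}. Theorem \ref{well} belongs to this line of work, and its lower bound uses the van Trees argument \cite{GL}. Splitting an operator into a column part and a row part is familiar from the noncommutative Khintchine inequality \cite{LP}. Predicting by placing the test input among the training inputs is a device used in \cite{FW}. In scalar linear regression, predictors outside the class are known to help when the functions in the class may be much larger than the outputs \cite{VZ}. In our example both are bounded by one. The new ingredients are the capacity, the estimator of Proposition \ref{upper}, and the least favorable distributions of Lemma \ref{positive} and Proposition \ref{lower}.

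The paper has six further sections. Section 2 formulates the problem and defines the capacity. Section 3 characterizes the sampling error, and Section 4 treats learning without approximation error. In Section 5 we evaluate the capacity for concrete classes of kernels. Section 6 draws the consequences for kernel refinement, and Section 7 concludes.

\section{Sampling Error and Capacity}

Let the input space $X$ be a standard Borel space with a probability measure $\rho$, and let the output space $\Lambda$ be a real separable Hilbert space. A complex space is regarded as a real one under the real part of its inner product, which changes neither an RKHS nor its norm. We write $\cL(\cdot,\cdot)$ for bounded linear operators, $\|\cdot\|_p$ for the norm of the Schatten class $\cS_p$, and $g\otimes h$ for the operator $(\cdot,h)g$. An unmarked norm of an operator is the operator norm. The space of square-integrable functions from $X$ to $\Lambda$ is $L^2_\rho$, with norm $\|\cdot\|_\rho$.

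Let $K$ be an $\cL(\Lambda)$-valued reproducing kernel on $X$ with RKHS $\cH_K$ and point evaluations $\delta_x:\cH_K\to\Lambda$. We assume that $\cH_K$ is separable, that its elements are measurable, and that
$$
\kappa^2:=\sup_{x\in X}\|K(x,x)\|=\sup_{x\in X}\|\delta_x\|^2<+\infty .
$$
A kernel $G$ is a {\it refinement} of $K$ if $\cH_K\subseteq\cH_G$ and the two norms agree on $\cH_K$. By Proposition 3.1 of \cite{XZZ}, this holds if and only if $L:=G-K$ is a kernel and $\cH_K\cap\cH_L=\{0\}$. In that case $\cH_G$ is the orthogonal sum of $\cH_K$ and $\cH_L$.

Denote by $\cP(\rho)$ the set of probability measures $P$ on $X\times\Lambda$ with marginal $\rho$ under which $\|\xi\|_\Lambda\le1$ almost surely. With $f_P(x):=\bE[\xi\,|\,x]$, the risk of $f\in L^2_\rho$ is
$$
\cE(f):=\int_{X\times\Lambda}\|f(x)-\xi\|_\Lambda^2\,dP=\cE(f_P)+\|f-f_P\|_\rho^2 .
$$
An {\it algorithm} is a measurable map that takes a sample $\bz=((x_j,\xi_j):1\le j\le n)$, drawn independently from $P$, to a function $f_\bz\in L^2_\rho$. Its {\it sampling error} is
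$$
\sup_{P\in\cP(\rho)}\Bigl\{\bE\,\cE(f_\bz)-\inf_{\|f\|_{\cH_K}\le1}\cE(f)\Bigr\}.
$$
The expression in braces is what remains of $\bE\,\cE(f_\bz)-\cE(f_P)$ after the approximation error is subtracted. We let $\cR_n(K,\rho)$ be the infimum of the sampling error over all algorithms. Keeping only those $P$ that have no approximation error gives the smaller quantity
$$
\cM_n(K,\rho):=\inf_{f_\bz}\ \sup\bigl\{\bE\|f_\bz-f_P\|_\rho^2:\ P\in\cP(\rho),\ \|f_P\|_{\cH_K}\le1\bigr\}.
$$
Here $\|f_P\|_{\cH_K}\le1$ means that $f_P$ has a version in the unit ball. A ball of radius $R$ with outputs bounded by $M$ reduces to this setting when $K$ is replaced by $R^2K/M^2$ and errors are multiplied by $M^2$.

Our capacity is defined through feature maps with the feature space $L^2_\rho$. Let $\cF$ consist of the mappings $B:X\to\cL(\Lambda,L^2_\rho)$ such that $x\mapsto B(x)\xi$ is measurable for each $\xi\in\Lambda$ and
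$$
\fn{B}^2:=\int_X\|B(x)\|^2d\rho(x)<+\infty .
$$
Each $B\in\cF$ defines a bounded operator on $L^2_\rho$, denoted by the same letter, and an empirical average:
$$
Bg:=\int_XB(x)g(x)\,d\rho(x),\qquad B_\bz:=\frac1n\sum_{j=1}^nB(x_j)\xi_j .
$$
The adjoint is given by $(B^*h)(x)=B(x)^*h$. By independence, we have for all $P\in\cP(\rho)$ that
\begin{equation}\label{variance}
\bE B_\bz=Bf_P,\qquad \bE\|B_\bz-Bf_P\|_\rho^2\le\fn{B}^2/n .
\end{equation}

Let $\iota:\cH_K\to L^2_\rho$ be the natural map, so that $\iota^*g=\int\delta_x^*g(x)d\rho(x)$. Put $T:=\iota\iota^*$, $Q:=\iota^*\iota$, and for $\lambda>0$,
$$
S_\lambda:=T(T+\lambda I)^{-1}=\iota(Q+\lambda I)^{-1}\iota^* .
$$
Then $0\le S_\lambda\le I$. Completing the square shows for all $g\in L^2_\rho$ that
\begin{equation}\label{ridge}
\min_{f\in\cH_K}\bigl\{\|f-g\|_\rho^2+\lambda\|f\|_{\cH_K}^2\bigr\}=((I-S_\lambda)g,g)_\rho .
\end{equation}
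The operator $S_\lambda$ comes from the feature map $S_\lambda(x):=\iota(Q+\lambda I)^{-1}\delta_x^*$, which satisfies $\|S_\lambda(x)\|^2\le\kappa^2/(4\lambda)$. We define the {\it capacity} of $K$ and the associated rate by
\begin{equation}\label{capacity}
\cC_K(\lambda):=\inf\bigl\{\fn{B}^2:\ B\in\cF,\ B+B^*=2S_\lambda\bigr\},\qquad
\Psi_n(K,\rho):=\inf_{\lambda>0}\Bigl\{\lambda+\frac{\cC_K(\lambda)}n\Bigr\}.
\end{equation}
The choice $B=S_\lambda$ shows that $\Psi_n(K,\rho)\le\kappa/\sqrt n$ for every kernel.

\section{Characterization of the Sampling Error}

We shall prove that $\cR_n$ is comparable to $\Psi_n$. The upper bound comes from an explicit algorithm, and the lower bound from the problem dual to (\ref{capacity}).

\subsection{An optimal algorithm}

Write the smoother $S_\lambda$ as $\frac12B+\frac12B^*$. The algorithm applies the first half to the data and the second half to its own output.

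\begin{prop}\label{upper}
Let $B\in\cF$ satisfy $B+B^*=2S_\lambda$. Then the equation
\begin{equation}\label{estimator}
f_\bz=\tfrac12B_\bz+\tfrac12B^*f_\bz
\end{equation}
has a unique solution in $L^2_\rho$, and for all $P\in\cP(\rho)$ and $f\in\cH_K$,
$$
\bE\,\cE(f_\bz)\le\cE(f)+\lambda\|f\|_{\cH_K}^2+\fn{B}^2/n .
$$
\end{prop}
\begin{proof}
For all $g\in L^2_\rho$ we have $((2I-B^*)g,g)_\rho=2\|g\|_\rho^2-(S_\lambda g,g)_\rho\ge\|g\|_\rho^2$. By the Lax--Milgram theorem, $2I-B^*$ has an inverse of norm at most $1$. Thus $f_\bz=(2I-B^*)^{-1}B_\bz$. Let $h:=\bE f_\bz$ and $u:=f_P-h$. By (\ref{variance}),
$$
\bE\|f_\bz-f_P\|_\rho^2\le\|u\|_\rho^2+\fn{B}^2/n .
$$
The equation $2h=Bf_P+B^*h$ can be written as $Bu=2(I-S_\lambda)h$. Taking the inner product with $u$ gives $(S_\lambda u,u)_\rho=2((I-S_\lambda)h,u)_\rho$. Since $f_P=u+h$, it follows that
$$
((I-S_\lambda)f_P,f_P)_\rho=\|u\|_\rho^2+((I-S_\lambda)h,h)_\rho\ge\|u\|_\rho^2 .
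$$
Equation (\ref{ridge}) with $g=f_P$ completes the proof.
\end{proof}

The proof uses about the outputs only that $\bE[\|\xi\|_\Lambda^2\,|\,x]\le1$.

\subsection{The dual problem}

We need a standard fact on vector-valued integration (\cite{CM}, Section 1.5). If $E$ is a separable Banach space, then the dual of the Bochner space $L^2(X,E,d\rho)$ is isometrically the space of weak$^*$ measurable $E^*$-valued functions with square-integrable norm. We take $E=\cS_1(L^2_\rho,\Lambda)$, whose dual is $\cL(\Lambda,L^2_\rho)$, and denote the Bochner space by $\cY$. Every bounded linear functional on $\cY$ is then of the form
\begin{equation}\label{functional}
Y\mapsto\int_X\tr(B(x)Y(x))\,d\rho(x)
\end{equation}
for some $B\in\cF$, and its norm is $\fn{B}$.

A finite rank operator $\Gamma=\sum_lg_l\otimes h_l$ on $L^2_\rho$ is identified with the element $\Gamma(x):=\sum_lg_l(x)\otimes h_l$ of $\cY$. Thus $\|\Gamma\|_\cY^2=\int\|\Gamma(x)\|_1^2d\rho(x)$, and the value of (\ref{functional}) at $\Gamma$ is $\tr(B\Gamma)$. A {\it step space} is the space of functions that take values in a fixed finite-dimensional subspace $\Lambda_0\subseteq\Lambda$ and are constant on each cell of a fixed finite partition of $X$ into sets of positive measure. We call $\Gamma$ {\it simple} if it is self-adjoint and its range lies in some step space. The simple operators form a linear space.

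\begin{lemma}\label{dual}
The infimum defining $\cC_K(\lambda)$ is attained, and
$$
\cC_K(\lambda)=\sup\bigl\{(\tr S_\lambda\Gamma)^2/\|\Gamma\|_\cY^2:\ \Gamma\ne0\mbox{ simple}\bigr\}.
$$
\end{lemma}
\begin{proof}
Denote the supremum by $a$. If $B+B^*=2S_\lambda$ and $\Gamma$ is simple, then $|\tr S_\lambda\Gamma|=|\tr B\Gamma|\le\fn{B}\|\Gamma\|_\cY$. Hence $a\le\cC_K(\lambda)$. Conversely, the Hahn--Banach theorem extends $\Gamma\mapsto\tr S_\lambda\Gamma$ from the simple operators to a functional (\ref{functional}) with $\fn{B}^2=a$. Choosing $\Gamma=g\otimes g$ yields $(Bg,g)_\rho=(S_\lambda g,g)_\rho$ for all step functions $g$. These are dense in $L^2_\rho$, so $B+B^*=2S_\lambda$.
\end{proof}

We wish to use $\Gamma$ as the covariance of a random regression function. For this it has to be positive and bounded pointwise. The next lemma obtains both properties from a Lyapunov equation. By a {\it noise shape} on $\Lambda_0$ we mean a step function $\Sigma$ on $X$ whose values are positive-definite operators on $\Lambda_0$ of trace one. It acts on $\Lambda_0$-valued functions by multiplication.

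\begin{lemma}\label{positive}
Let $0<a<\cC_K(\lambda)$. There exist a finite-dimensional $\Lambda_0\subseteq\Lambda$, a noise shape $\Sigma$ on $\Lambda_0$, and $\Lambda_0$-valued step functions $g_1,\ldots,g_m$ such that $\Gamma:=\sum_lg_l\otimes g_l$ satisfies
$$
\tr(S_\lambda\Gamma)=\tr(\Gamma\Sigma^{-1}\Gamma)>a,\qquad\|\Gamma\|\le1,\qquad\sum_{l=1}^m\|g_l(x)\|_\Lambda^2\le\frac{\kappa^2}\lambda\ \mbox{ for all }x\in X.
$$
\end{lemma}
\begin{proof}
By Lemma \ref{dual}, there is a simple $\Gamma'$ with $(\tr S_\lambda\Gamma')^2>a\|\Gamma'\|_\cY^2$. Let $\cU$ be a step space, with values in $\Lambda_0$, that contains its range. On $\Lambda_0$ we set
$$
R(x):=(\Gamma'(x)\Gamma'(x)^*)^{1/2},\qquad\Sigma(x):=\frac{R(x)+\varepsilon I}{\tr(R(x)+\varepsilon I)} .
$$
Let $W:=\Sigma^{-1}$, regarded as an operator on $\cU$. Note that $W\ge I$ and
$$
\tr(\Gamma'W\Gamma')=\int_X\tr(W(x)R(x)^2)\,d\rho(x)\le\int_X\tr(R(x)+\varepsilon I)\tr R(x)\,d\rho(x).
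$$
The right side tends to $\|\Gamma'\|_\cY^2$ as $\varepsilon\to0$. We fix $\varepsilon>0$ so small that $(\tr S_\lambda\Gamma')^2>a\tr(\Gamma'W\Gamma')$.

Let $S$ be the compression of $S_\lambda$ to $\cU$ and define
$$
\Gamma:=2\int_0^\infty e^{-tW}Se^{-tW}dt,
$$
extended by zero on the orthogonal complement of $\cU$. As $0\le S\le I$, we have $0\le\Gamma\le W^{-1}\le I$ on $\cU$. In particular, $\Gamma=\sum_lg_l\otimes g_l$ for some $g_l\in\cU$. Moreover, $W\Gamma+\Gamma W=2S$, so that $\tr(S_\lambda\Gamma'')=\tr(\Gamma W\Gamma'')$ for every self-adjoint $\Gamma''$ on $\cU$. The choice $\Gamma''=\Gamma$ gives the asserted equality. The choice $\Gamma''=\Gamma'$ and the Cauchy--Schwarz inequality give
$$
(\tr S_\lambda\Gamma')^2\le\tr(\Gamma W\Gamma)\tr(\Gamma'W\Gamma'),
$$
whence $\tr(\Gamma W\Gamma)>a$.

Finally, let $J_x:\cU\to\Lambda_0$ be the evaluation at $x$. Since $J_xe^{-tW}=e^{-tW(x)}J_x$,
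$$
\sum_l\|g_l(x)\|_\Lambda^2=\tr(J_x\Gamma J_x^*)=\tr(\Sigma(x)J_xSJ_x^*)\le\|J_xSJ_x^*\| .
$$
If $E$ is the cell containing $x$ and $\eta\in\Lambda_0$ is a unit vector, then $g:=J_x^*\eta$ equals $\eta\chi_E/\rho(E)$. Therefore $\|\iota^*g\|_{\cH_K}\le\kappa$ and $(S_\lambda g,g)_\rho\le\kappa^2/\lambda$, which is the last assertion.
\end{proof}

\subsection{The lower bound}

We first describe the noise to be used here and in Section 4. The density $q(t):=2\cos^2(\pi t)\chi_{[-1/2,1/2]}(t)$ is continuously differentiable, its derivative vanishes wherever it does, and $\int(q')^2/q=4\pi^2$. Let $\Sigma=\sum_a\sigma_ae_a\otimes e_a$ with finitely many orthonormal $e_a$ and positive $\sigma_a$ of sum one. A {\it noise of shape $\Sigma$} is the vector $\sum_a\sqrt{\sigma_a}\,\zeta_ae_a$, where the $\zeta_a$ are independent with density $q$. It is centered and has norm at most $1/2$. The logarithmic derivative of its density on $\ran\Sigma$ in a direction $\eta\in\ran\Sigma$ has mean zero and variance
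\begin{equation}\label{fisher}
4\pi^2(\Sigma^{-1}\eta,\eta).
\end{equation}

The following bound allows the values of the algorithm to be restricted, which will be needed in Section 6.

\begin{prop}\label{lower}
Let $\Sigma$ be a noise shape on $\Lambda_0$, let $g_1,\ldots,g_m:X\to\Lambda_0$ be measurable with $\sum_l\|g_l(x)\|_\Lambda^2\le1/4$ on $X$, and put $\Gamma:=\sum_lg_l\otimes g_l$. Denote by $\Pi$ the orthogonal projection of $L^2_\rho$ onto the $\Lambda_0$-valued functions. Suppose that $\cV\subseteq L^2_\rho$ and $\beta\ge0$ satisfy $\|\Pi f\|_\rho^2\le\beta\|f\|_\rho^2$ for all $f\in\cV$. Then for each $\lambda>0$, every algorithm with values in $\cV$ has sampling error at least
$$
\min\bigl\{\lambda,\ e^{-1}\tr(S_\lambda\Gamma)-\|\Gamma\|\bigr\}-4\pi^2n\beta\,\tr(\Gamma\Sigma^{-1}\Gamma).
$$
\end{prop}
\begin{proof}
Define $\Phi:\bR^m\to L^2_\rho$ by $\Phi w:=\sum_lw_lg_l$, so that $\Gamma=\Phi\Phi^*$. Let $e_a(x)$ be orthonormal eigenvectors of $\Sigma(x)$, constant on each cell, and let $v_a(x)\in\bR^m$ have the components $(g_l(x),e_a(x))_\Lambda$. For $\omega\in\bR^m$ we set
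$$
\mu_\omega(x):=\sum_a|v_a(x)|\sin\Bigl(\frac{v_a(x)\cdot\omega}{|v_a(x)|}\Bigr)e_a(x),
$$
omitting the terms with $v_a(x)=0$. Then $\|\mu_\omega(x)\|_\Lambda^2\le\sum_a|v_a(x)|^2\le1/4$. Under $P_\omega$, the output at $x$ is $\mu_\omega(x)$ plus a noise of shape $\Sigma(x)$. Hence $P_\omega\in\cP(\rho)$ and $f_{P_\omega}=\mu_\omega$. The derivative of $\mu_\omega$ in a direction $w\in\bR^m$ is
\begin{equation}\label{derivative}
\partial_w\mu_\omega=D_\omega\Phi w,
\end{equation}
where $D_\omega$ multiplies the coordinate along $e_a(x)$ by the corresponding cosine. In particular, $D_\omega$ is a contraction that commutes with $\Sigma$.

Let $\omega$ be a standard Gaussian vector and let $\bz$ be drawn from $P_\omega$. The sampling error is at least $I_1-I_2$, where
$$
I_1:=\bE\sup_{\|f\|_{\cH_K}\le1}\bigl\{2(f,\mu_\omega)_\rho-\|f\|_\rho^2\bigr\},\qquad I_2:=\bE\bigl\{2(f_\bz,\mu_\omega)_\rho-\|f_\bz\|_\rho^2\bigr\}.
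$$

We start with $I_1$. Put $r(\omega):=\|S_\lambda^{1/2}\mu_\omega\|_\rho$. Gaussian integration by parts and (\ref{derivative}) give $\bE[\omega_l\mu_\omega]=e^{-1/2}g_l$. By the Bessel inequality, $\bE r^2\ge e^{-1}\tr(S_\lambda\Gamma)$. The function $r$ is Lipschitz with constant $\|\Phi\|$, so its variance is at most $\|\Gamma\|$ by the Gaussian Poincar\'e inequality. Thus
$$
(\bE r)^2\ge e^{-1}\tr(S_\lambda\Gamma)-\|\Gamma\| .
$$
Let $b:=\min\{\sqrt\lambda,\bE r\}$. When $r(\omega)>0$, the function $f:=(b/r)(Q+\lambda I)^{-1}\iota^*\mu_\omega$ satisfies $(f,\mu_\omega)_\rho=br$ and $\|f\|_\rho^2+\lambda\|f\|_{\cH_K}^2=b^2$. It therefore lies in the unit ball, and the supremum in $I_1$ is at least $2br-b^2$. This is trivially true when $r(\omega)=0$. Consequently,
\begin{equation}\label{I1}
I_1\ge2b\,\bE r-b^2\ge b^2\ge\min\bigl\{\lambda,\ e^{-1}\tr(S_\lambda\Gamma)-\|\Gamma\|\bigr\}.
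\end{equation}

We turn to $I_2$. Let $s\in\bR^m$ be the gradient in $\omega$ of the logarithm of the conditional density of the outputs given the inputs. By (\ref{fisher}) and (\ref{derivative}),
$$
\bE[s\otimes s\,|\,\omega]=4\pi^2n\,\Phi^*D_\omega\Sigma^{-1}D_\omega\Phi\le4\pi^2n\,\Phi^*\Sigma^{-1}\Phi .
$$
It follows for every $\omega$ that
$$
\bE[\|\Phi s\|_\rho^2\,|\,\omega]\le\gamma:=4\pi^2n\tr(\Gamma\Sigma^{-1}\Gamma).
$$
Let $\varphi_\bz$ be a bounded $L^2_\rho$-valued function of the sample and $u(\omega):=\bE[\varphi_\bz\,|\,\omega]$. The densities have uniformly bounded supports and derivatives, so $\partial_lu(\omega)=\bE[s_l\varphi_\bz\,|\,\omega]$. Let $\omega'$ be an independent copy of $\omega$ and $\omega(t):=t\omega+\sqrt{1-t^2}\,\omega'$. Since $\bE\mu_\omega=0$, the Gaussian covariance identity \cite{BGH}, applied to each coordinate in an orthonormal basis of $L^2_\rho$, reads
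$$
\bE(u(\omega),\mu_\omega)_\rho=\int_0^1\sum_{l=1}^m\bE\bigl(\partial_lu(\omega),(\partial_l\mu)_{\omega(t)}\bigr)_\rho\,dt=\int_0^1\bE\bigl(\varphi_\bz,D_{\omega(t)}\Phi s\bigr)_\rho\,dt .
$$
The Cauchy--Schwarz inequality now gives $\bE(\varphi_\bz,\mu_\omega)_\rho\le(\gamma\,\bE\|\varphi_\bz\|_\rho^2)^{1/2}$. By truncation, this extends to all square-integrable $\varphi_\bz$. We may assume that $y^2:=\bE\|f_\bz\|_\rho^2$ is finite, as otherwise the sampling error is infinite. Taking $\varphi_\bz=\Pi f_\bz$, we get $I_2\le2\sqrt{\beta\gamma}\,y-y^2\le\beta\gamma$. Together with (\ref{I1}), this proves the result.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
For all $K$, $\rho$ and $n$ there holds $\cR_n(K,\rho)\le\Psi_n(K,\rho)$. If $\Psi_n(K,\rho)\ge22\max\{1,\kappa^2\}/n$, then
\begin{equation}\label{twosided}
\frac1{5000}\Psi_n(K,\rho)\le\cR_n(K,\rho)\le\Psi_n(K,\rho).
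\end{equation}
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound, let $\lambda:=\Psi_n/2401$. By (\ref{capacity}), $\cC_K(\lambda)\ge n(\Psi_n-\lambda)=2400n\lambda$. Lemma \ref{positive} provides $\Sigma$ and $\Gamma$ with
$$
c:=\tr(S_\lambda\Gamma)=\tr(\Gamma\Sigma^{-1}\Gamma)>2390\,n\lambda\ge8e\max\{1,\kappa^2\}.
$$
Put $t:=2e\lambda/c$. Then $t\kappa^2/\lambda\le1/4$, so Proposition \ref{lower} applies to $t\Gamma$ with $\cV=L^2_\rho$ and $\beta=1$. We have
$$
e^{-1}tc-t\|\Gamma\|\ge2\lambda-t\ge\lambda\quad\mbox{and}\quad4\pi^2nt^2c=\frac{16\pi^2e^2n\lambda^2}c\le\frac\lambda2 .
$$
Therefore $\cR_n\ge\lambda/2\ge\Psi_n/5000$.
\end{proof}

The hypothesis on $\Psi_n$ excludes only errors of order $1/n$. Corollary \ref{alln} will cover those as well.

\section{Learning without Approximation Error}

In this section we assume that $\kappa\le1$, so that the functions in the unit ball obey the same bound as the outputs.

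\subsection{A trace formula}

For $F\in\cF$ and $\|f_P\|_{\cH_K}\le1$, the bias of the estimator $F_\bz$ is at most $\|\iota-F\iota\|$. In view of (\ref{variance}), we define
$$
\Omega_n(K,\rho):=\inf_{F\in\cF}\bigl\{\|\iota-F\iota\|^2+\fn{F}^2/n\bigr\}.
$$
A finite family $f_1,\ldots,f_m\in\cH_K$ is identified with the operator $Z:\bR^m\to\cH_K$ given by $Zw:=\sum_lw_lf_l$. The numbers $\|Z\|_1$, $\|\iota Z\|_1$ and $\|\delta_xZ\|_1$ are the traces of the square roots of the Gram matrices
$$
[(f_k,f_l)_{\cH_K}],\qquad[(f_k,f_l)_\rho],\qquad[(f_k(x),f_l(x))_\Lambda].
$$

\begin{theorem}\label{well}
For all $K$ with $\kappa\le1$, all $\rho$ and all $n$,
$$
\frac1{4\pi^2}\Omega_n(K,\rho)\le\cM_n(K,\rho)\le\Omega_n(K,\rho).
$$
Moreover, with the supremum taken over all nonzero finite families $Z$ in $\cH_K$,
\begin{equation}\label{traceformula}
\Omega_n(K,\rho)=\sup_Z\frac{\|\iota Z\|_1^2}{\|Z\|_1^2+n\int_X\|\delta_xZ\|_1^2\,d\rho(x)} .
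\end{equation}
\end{theorem}
\begin{proof}
The upper bound follows from (\ref{variance}). Denote the supremum in (\ref{traceformula}) by $a$. For $F\in\cF$ we have $\iota Z=(\iota-F\iota)Z+\int F(x)\delta_xZ\,d\rho(x)$. Taking trace norms and using the Cauchy--Schwarz inequality gives $a\le\Omega_n$. Conversely, embed the finite rank operators $Z:L^2_\rho\to\cH_K$ in the $\ell^2$ direct sum of $\cS_1(L^2_\rho,\cH_K)$ and $\cY$ by $Z\mapsto(Z,\sqrt n\,\iota Z)$. As $|\tr\iota Z|\le\|\iota Z\|_1$, the functional $\tr\iota Z$ has norm at most $\sqrt a$ on the image. By the Hahn--Banach theorem and (\ref{functional}), there are $Y\in\cL(\cH_K,L^2_\rho)$ and $B\in\cF$ with
$$
\iota=Y+\sqrt n\,B\iota,\qquad\|Y\|^2+\fn{B}^2\le a .
$$
The choice $F:=\sqrt nB$ shows that $\Omega_n\le a$.

It remains to prove the lower bound. For a nonzero operator $Y$ from $\bR^m$ to a Hilbert space, let $\Sigma_Y:=(YY^*)^{1/2}/\|Y\|_1$ on $\ran Y$. This operator has trace one, and
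\begin{equation}\label{nuclear}
\tr(Y^*\Sigma_Y^{-1}Y)=\|Y\|_1^2 .
\end{equation}
Fix a nonzero family $Z=(f_1,\ldots,f_m)$. Draw the target $f\in\ran Z$ as a noise of shape $\Sigma_Z$ in $\cH_K$. Let the output at $x$ be $f(x)$ plus an independent noise of shape $\Sigma_{\delta_xZ}$, with the eigenvectors chosen measurably in $x$, and with no noise if $\delta_xZ=0$. Then $\|f\|_{\cH_K}\le1/2$ and $\|\xi\|_\Lambda\le1$.

Given the inputs, $(f,\xi_1,\ldots,\xi_n)$ has a compactly supported and continuously differentiable density on $\ran Z\times\prod_j\ran(\delta_{x_j}Z)$. Let $s_l$ be its logarithmic derivative with respect to $f$ in the direction $f_l$. It is a sum of $n+1$ terms that are centered and independent given the inputs. By (\ref{fisher}) and (\ref{nuclear}),
$$
\bE|s|^2=4\pi^2\Bigl(\|Z\|_1^2+n\int_X\|\delta_xZ\|_1^2\,d\rho(x)\Bigr).
$$
For an algorithm of finite risk, integration by parts in $f$ gives $\bE[s_l(f_\bz-\iota f)]=\iota f_l$. Choose a contraction $U:\bR^m\to L^2_\rho$ with $\tr(U^*\iota Z)=\|\iota Z\|_1$. Then
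$$
\|\iota Z\|_1^2=\bigl(\bE(f_\bz-\iota f,Us)_\rho\bigr)^2\le\bE\|f_\bz-f\|_\rho^2\ \bE|s|^2 .
$$
Taking the supremum over $Z$ completes the proof.
\end{proof}

The theorem also covers the source conditions of \cite{CD}. Indeed, for $r\ge1$ the set $\{T^{r/2}g:\|g\|_\rho\le1\}$ is the image in $L^2_\rho$ of the unit ball of the kernel $\delta_yQ^{r-1}\delta_x^*$.

\begin{coro}\label{alln}
If $\kappa\le1$ and $n\|T\|\ge1$, then (\ref{twosided}) holds.
\end{coro}
\begin{proof}
Families with one member in (\ref{traceformula}) give $\Omega_n\ge\|T\|/(1+n\|T\|)\ge1/(2n)$. Hence $\cR_n\ge\cM_n\ge1/(8\pi^2n)$. This settles the case $\Psi_n<22/n$ left by Theorem \ref{main}.
\end{proof}

\subsection{Unknown input distributions}

We next replace $\rho$ by the inputs themselves. Let $N:=n+1$. For $\bx\in X^N$, let $E_\bx f:=(f(x_j):1\le j\le N)\in\Lambda^N$. For $A\in\cL(\Lambda^N)$ with blocks $A_{ij}$ and block columns $A_j\in\cL(\Lambda,\Lambda^N)$, consider
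\begin{equation}\label{program}
w(\bx):=\min_A\ \frac1N\Bigl(\|(I-A)E_\bx\|^2+\sum_{j=1}^N\|A_j\|^2\Bigr).
\end{equation}
This convex problem depends only on the kernel matrix $E_\bx E_\bx^*$, and is a semidefinite program when $\dim\Lambda<\infty$. The choice $A=0$ gives $w(\bx)\le1$. We may thus confine $A$ to a bounded set that is compact and metrizable in the weak operator topology. The objective is jointly Borel, and lower semicontinuous in $A$, so a Borel minimizer $A(\bx)$ exists by the selection theorem of \cite{BP}.

To predict at $x$, insert $x$ among the training inputs at position $i$, call the result $\bx$, renumber the outputs accordingly, and compute $\sum_{j\ne i}A_{ij}(\bx)\xi_j$. Let $f_\bz(x)$ be the average of these $N$ vectors.

Two known inequalities will be used. The first is the matrix Chernoff bound (\cite{Tropp}, Theorem 7.2.1). If $Y_j$ are independent positive operators of norm at most $b\le1$, and $\bE\sum_jY_j$ has norm at most $1$ and trace at most $t$, then
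\begin{equation}\label{chernoff}
{\rm Prob}\Bigl(\Bigl\|\sum_jY_j\Bigr\|>3\Bigr)\le2(1+t)e^{-1/b}.
\end{equation}
It passes from matrices to separable Hilbert spaces by finite-dimensional compression. The second is the type $2$ inequality for Schatten classes \cite{TJ}. There is an absolute constant $c_0$ such that for $p\ge2$ and independent centered $Y_j\in\cS_p$,
\begin{equation}\label{type}
\bE\Bigl\|\sum_jY_j\Bigr\|_p^2\le c_0p\sum_j\bE\|Y_j\|_p^2 .
\end{equation}

\begin{theorem}\label{free}
Let $\kappa\le1$. For every $\rho$ and every $P\in\cP(\rho)$ with $\|f_P\|_{\cH_K}\le1$, the above algorithm satisfies
\begin{equation}\label{worst}
\bE\|f_\bz-f_P\|_\rho^2\le12\pi^2\sup_{\rho'}\cM_n(K,\rho').
\end{equation}
If in addition $\tr K(x,x)\le d$ on $X$ for some $d\ge1$, then with an absolute constant $c$,
\begin{equation}\label{instance}
\bE\|f_\bz-f_P\|_\rho^2\le c\log(2d)\,\cM_n(K,\rho)+c\,\frac{\log(2nd)}n .
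\end{equation}
\end{theorem}
\begin{proof}
Let $(x_j,\xi_j)$, $1\le j\le N$, be independent with law $P$, and let $A:=A(\bx)$. By convexity,
$$
\bE\|f_\bz-f_P\|_\rho^2\le\frac1N\,\bE\sum_{i=1}^N\Bigl\|\sum_{j\ne i}A_{ij}\xi_j-f_P(x_i)\Bigr\|_\Lambda^2 .
$$
Given $\bx$, the vector of these $N$ errors has mean $(A-I)E_\bx f_P-(A_{ii}f_P(x_i))_i$ and total variance at most $\sum_j\|A_j\|^2$. Since $\|A_{ii}f_P(x_i)\|_\Lambda\le\|A_i\|$, we obtain
\begin{equation}\label{loo}
\bE\|f_\bz-f_P\|_\rho^2\le3\,\bE w(\bx).
\end{equation}
Let $\rho_\bx$ be the empirical measure of $\bx$, and $F$ a feature map relative to it. The blocks $A_{ij}\eta:=N^{-1}(F(x_j)\eta)(x_i)$ give the objective in (\ref{program}) the value $\|\iota-F\iota\|^2+\fn{F}^2/N$. Hence $w(\bx)\le\Omega_n(K,\rho_\bx)$, and (\ref{worst}) follows from Theorem \ref{well}.

For (\ref{instance}), put $\lambda:=2\log(2Nd)/N$ and $D:=Q+\lambda I$. We apply (\ref{chernoff}) to $Y_j:=N^{-1}D^{-1/2}\delta_{x_j}^*\delta_{x_j}D^{-1/2}$ with $b=1/(N\lambda)$ and $t=d/\lambda$. It shows that
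\begin{equation}\label{event}
\|E_\bx D^{-1/2}\|^2\le3N
\end{equation}
with probability at least $1-1/N$. Take any $F\in\cF$ relative to $\rho$, and set
$$
A_{ij}:=\frac1N\delta_{x_i}D^{-1}\iota^*F(x_j),\qquad\hat F:=\frac1N\sum_{j=1}^NF(x_j)\delta_{x_j}.
$$
Then $(I-A)E_\bx=E_\bx D^{-1}(\lambda I+\iota^*(\iota-\hat F))$. As $\|D^{-1/2}\iota^*\|\le1$ and $\|\lambda D^{-1/2}\|\le\sqrt\lambda$, we get under (\ref{event}) that
$$
w(\bx)\le9\bigl(\lambda+\|\iota-F\iota\|^2+\|\hat F-F\iota\|^2\bigr)+\frac3{N^2}\sum_{j=1}^N\|F(x_j)\|^2 .
$$
With $p:=2+2\log d$ we have $\|F(x)\delta_x\|_p^2\le d^{2/p}\|F(x)\|^2\le e\|F(x)\|^2$. Since $\bE\hat F=F\iota$, inequality (\ref{type}) yields $\bE\|\hat F-F\iota\|^2\le4ec_0p\fn{F}^2/N$. When (\ref{event}) fails we use $w(\bx)\le1$. Minimizing over $F$, we arrive at
$$
\bE w(\bx)\le\frac1N+9\lambda+(9+36ec_0p)\,\Omega_n(K,\rho).
$$
Equation (\ref{loo}) and Theorem \ref{well} now imply (\ref{instance}).
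\end{proof}

In particular, suppose that $\tr K(x,x)\le1$, which is the trace condition of \cite{CD} after scaling. Then a single algorithm is minimax optimal for all input distributions at once, up to an absolute constant and a term of order $(\log n)/n$.

\section{Examples}

We evaluate the capacity for three classes of kernels. The first two explain why eigenvalues were sufficient in earlier work.

\subsection{Finitely many tasks and product kernels}

\begin{prop}\label{classical}
There always holds $\cC_K(\lambda)\le\fn{S_\lambda}^2\le\tr S_\lambda^2$. Furthermore,
\begin{description}
\item[(1)] if $\dim\Lambda=d<\infty$, then $\tr S_\lambda^2\le d\,\cC_K(\lambda)$ and $\fn{S_\lambda}^2\le\sqrt d\,\cC_K(\lambda)$;
\item[(2)] if $K(x,y)=k(x,y)A$, where $A$ is a positive operator and $k$ is a bounded real-valued kernel whose integral operator has the eigenvalues $t_i$, then
$$
\cC_K(\lambda)=\sum_i\Bigl(\frac{t_i\|A\|}{t_i\|A\|+\lambda}\Bigr)^2 .
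$$
\end{description}
\end{prop}
\begin{proof}
Write $S:=S_\lambda$. Every $B\in\cF$ satisfies $\|B\|_2^2=\int\|B(x)\|_2^2d\rho(x)$, which gives the first claim. Now let $B+B^*=2S$. For a measurable field $\eta(x)$ of unit vectors, let $\Pi$ be the multiplication by $\eta(x)\otimes\eta(x)$. Then
\begin{equation}\label{slice}
\|\Pi S\Pi\|_2\le\|B\Pi\|_2\le\fn{B}.
\end{equation}

In case (1), $\|S\|_2\le\|B\|_2\le\sqrt d\,\fn{B}$. Choosing $\eta(x)$ so that $\|S(x)\eta(x)\|_\rho=\|S(x)\|$, we also get
$$
\fn{S}^2=\|S\Pi\|_2^2=\tr(S\,S^{1/2}\Pi S^{1/2})\le\|S\|_2\|\Pi S\Pi\|_2\le\sqrt d\,\fn{B}^2 .
$$

In case (2), let $\phi_i$ be the orthonormal eigenfunctions and $A_i:=t_iA(t_iA+\lambda I)^{-1}$. Then $\|S(x)\xi\|_\rho^2=\sum_i\phi_i(x)^2\|A_i\xi\|_\Lambda^2$, so that $\cC_K(\lambda)\le\sum_i\|A_i\|^2$. A constant field $\eta$ in (\ref{slice}) gives $\cC_K(\lambda)\ge\sum_i(A_i\eta,\eta)_\Lambda^2$. It remains to let $\eta$ run through approximate eigenvectors of $A$ for the value $\|A\|$ and to apply the Fatou lemma.
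\end{proof}

With $B=S_\lambda$, the solution of (\ref{estimator}) belongs to $\cH_K$. By part (1), some algorithm with values in $\cH_K$ therefore has sampling error at most $\sqrt d\,\Psi_n$. We shall see that the factor $\sqrt d$ cannot be improved.

\subsection{Translation invariant reproducing kernels}

Let $X=[0,2\pi)^s$ with the normalized Lebesgue measure, and let $\Lambda$ be complex. Consider
$$
K(x,y)=\sum_{k\in\bZ^s}e^{ik\cdot(y-x)}A_k,
$$
where the $A_k$ are positive operators whose sum converges strongly. The operator $S_\lambda$ multiplies the $k$-th Fourier coefficient by $A_k(A_k+\lambda I)^{-1}$.

\begin{prop}\label{invariant}
For the above kernel,
$$
\cC_K(\lambda)=\inf\Bigl\{\Bigl\|\sum_kB_k^*B_k\Bigr\|:\ B_k\in\cL(\Lambda),\ B_k+B_k^*=2A_k(A_k+\lambda I)^{-1}\Bigr\}.
$$
\end{prop}
\begin{proof}
Given such $B_k$, the feature map $B(x)\xi:=\sum_ke^{ik\cdot(\,\cdot\,-x)}B_k\xi$ is admissible in (\ref{capacity}), and $\fn{B}^2=\|\sum_kB_k^*B_k\|$. Conversely, let $B$ be admissible. Replacing $B(x)\xi$ by $\frac12(B(x)\xi-iB(x)(i\xi))$, we may assume that it is complex-linear. Let $B_k\xi$ be the $k$-th Fourier coefficient of $\int e^{ik\cdot x}B(x)\xi\,d\rho(x)$. These operators satisfy the constraint. By the Jensen inequality and the Parseval identity,
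$$
\sum_k\|B_k\xi\|_\Lambda^2\le\int_X\|B(x)\xi\|_\rho^2\,d\rho(x)\le\fn{B}^2\|\xi\|_\Lambda^2,
$$
which proves the result.
\end{proof}

\section{Kernel Refinement}

We return to the refinement method of \cite{XZZ}. An RKHS plays two roles there. It contains the functions with which an algorithm is compared, and it contains the functions that the algorithm may output. We consider the two roles in turn.

\subsection{Choosing a refinement}

For the first role, the principle that capacity grows with the space is correct.

\begin{prop}\label{monotone}
If $G$ is a bounded refinement of $K$, then $\cC_K(\lambda)\le\cC_G(\lambda)$ for all $\lambda>0$.
\end{prop}
\begin{proof}
The number $(Tg,g)_\rho$ is the supremum of $(f,g)_\rho^2$ over the unit ball of the RKHS. Hence $T$ increases when $K$ is replaced by $G$, and so does $S_\lambda=I-\lambda(T+\lambda I)^{-1}$. Let $0<a<\cC_K(\lambda)$, and take $\Sigma,\Gamma$ from Lemma \ref{positive}. Since $\|\Gamma(x)\|_1\le\|\Sigma(x)^{-1/2}\Gamma(x)\|_2$, we have $\|\Gamma\|_\cY^2\le\tr(\Gamma\Sigma^{-1}\Gamma)$. The quotient in Lemma \ref{dual} thus exceeds $a$ for the kernel $K$. As $\Gamma\ge0$, it exceeds $a$ for $G$ as well.
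\end{proof}

Along a sequence of refinements, the approximation error therefore decreases and the capacity increases. The best balance can be found from the data by the progressive mixture rule \cite{Catoni}.

\begin{prop}\label{adaptive}
Let $K_1,K_2,\ldots$ be bounded kernels, for instance successive refinements, and let $n\ge2$. There is an algorithm such that for all $P\in\cP(\rho)$, $j,l\in\bN$ and $f\in\cH_{K_j}$,
$$
\bE\,\cE(f_\bz)\le\cE(f)+2^{-l}\|f\|_{\cH_{K_j}}^2+\frac{2\,\cC_{K_j}(2^{-l})+32\log((j+1)(l+1))}n .
$$
\end{prop}
\begin{proof}
Use $\lceil n/2\rceil$ examples to solve (\ref{estimator}) for the kernel $K_j$, the parameter $\lambda=2^{-l}$ and an optimal $B$. Project the values of the solution onto the unit ball of $\Lambda$, which does not increase the risk, and call the result $h_{jl}$. Number the remaining examples $1,\ldots,m$, and add an independent example $m+1$ for the purpose of the proof. Set
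$$
\pi_{jl}^t:=\frac1{j(j+1)l(l+1)}\exp\Bigl(-\frac18\sum_{i\le t}\|h_{jl}(x_i)-\xi_i\|_\Lambda^2\Bigr),\quad Z_t:=\sum_{j,l}\pi_{jl}^t,\quad\bar h_t:=\frac1{Z_t}\sum_{j,l}\pi_{jl}^th_{jl},
$$
and let $f_\bz$ be the average of $\bar h_0,\ldots,\bar h_m$. For $\|\xi\|_\Lambda\le1$, the function $\exp(-\|\cdot-\xi\|_\Lambda^2/8)$ is concave on the unit ball. Hence
$$
\|\bar h_t(x_{t+1})-\xi_{t+1}\|_\Lambda^2\le8\log(Z_t/Z_{t+1}).
$$
We sum over $0\le t\le m$, use $Z_0=1$ and $Z_{m+1}\ge\pi_{jl}^{m+1}$, and take expectations. By the convexity of $\cE$,
$$
\bE\,\cE(f_\bz)\le\bE\,\cE(h_{jl})+\frac{16\log((j+1)(l+1))}{m+1}.
$$
As $m+1\ge n/2$, Proposition \ref{upper} finishes the proof.
\end{proof}

\subsection{Necessity of refinement}

For the second role, a larger space can reduce the sampling error from the slowest possible order to the fastest. Our example consists of groups of tasks. In each group, one task is a multiple of the sum of the others.

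Let $X=[0,2\pi)$ with the normalized Lebesgue measure. Let $\Lambda$ be the complex Hilbert space with the orthonormal basis $e_{jk}$, $j\in\bN$, $0\le k\le4^j$. For $1\le k\le4^j$ we put
$$
u_{jk}(x):=e^{ikx}e_{jk},\qquad v_{jk}(x):=e^{ikx}e_{j0},\qquad\phi_{jk}:=u_{jk}+\sqrt{p_j}\,v_{jk},\qquad p_j:=2^{-j}.
$$
The functions $u_{jk},v_{jk}$ are orthonormal in $L^2_\rho$. Choose $0\le\tau_j\le2^{-j-1}$. Let $K$ and $L$ be the translation invariant kernels whose RKHS have the complex orthonormal bases $\sqrt{\tau_j}\,\phi_{jk}$ and $\sqrt{\tau_j}\,u_{jk}$, respectively, the groups with $\tau_j=0$ being omitted. Then
$$
\|K(x,x)\|=\sup_j\tau_j(1+2^j)\le\frac34,\qquad\|L(x,x)\|=\sup_j\tau_j\le\frac14 .
$$
The components along the $e_{j0}$ vanish for every function in $\cH_L$, and for no nonzero function in $\cH_K$. Hence $G:=K+L$ is a refinement of both $K$ and $L$.

\begin{theorem}\label{example}
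There is an absolute constant $c>0$ for which the following statements hold.
\begin{description}
\item[(1)] For all $n$, $\cR_n(K,\rho)\le5/n$ and $\cR_n(L,\rho)\le1/n$. Some algorithm with values in $\cH_G$ has sampling error at most $6/n$ with respect to $K$.
\item[(2)] If $j\ge3$ and $n\tau_j\ge2^j$, then every algorithm with values in $\cH_K$ has sampling error at least $c2^j/n$ with respect to $K$.
\item[(3)] If $n\tau_j\ge2^j$, then there is $P\in\cP(\rho)$ with $\|f_P\|_{\cH_K}\le1$ such that for every $\lambda>0$, the minimizer $f_\bz$ of
\begin{equation}\label{network}
\frac1n\sum_{l=1}^n\|f(x_l)-\xi_l\|_\Lambda^2+\lambda\|f\|_{\cH_K}^2,\quad f\in\cH_K,
\end{equation}
satisfies $\bE\|f_\bz-f_P\|_\rho^2\ge c2^j/n$.
\item[(4)] For all $j$ and $n$, $\cM_n(G,\rho)\ge c\min\{2^{-j}\tau_j,\ 4^j/n\}$.
\end{description}
In particular, if $\tau_j=2^{-j-1}$ for all $j$ and $n\ge128$, then each of {\bf(2)}, {\bf(3)} and {\bf(4)} gives a lower bound of order $n^{-1/2}$.
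\end{theorem}
\begin{proof}
(1) In complex notation, the smoother of $K$ is $S_\lambda=\sum_{j,k}s_j\,\phi_{jk}\otimes\phi_{jk}$, where $s_j:=\tau_j/(\tau_j(1+p_j)+\lambda)\le1$. For $\xi=\sum\xi_{jk}e_{jk}$ we define
$$
B(x)\xi:=\sum_j\sum_{k=1}^{4^j}s_je^{-ikx}\Bigl(\xi_{jk}u_{jk}+\bigl(2\sqrt{p_j}\,\xi_{jk}+p_j\xi_{j0}\bigr)v_{jk}\Bigr).
$$
The associated operator is
$$
B=\sum_{j,k}s_j\bigl(u_{jk}\otimes u_{jk}+2\sqrt{p_j}\,v_{jk}\otimes u_{jk}+p_j\,v_{jk}\otimes v_{jk}\bigr),
$$
so that $B+B^*=2S_\lambda$. Since $p_j\le1/2$ and $4^jp_j^2=1$,
$$
\|B(x)\xi\|_\rho^2\le\sum_j\sum_{k=1}^{4^j}\bigl((1+8p_j)|\xi_{jk}|^2+2p_j^2|\xi_{j0}|^2\bigr)\le5\|\xi\|_\Lambda^2 .
$$
Thus $\cC_K(\lambda)\le5$ for all $\lambda$. The same computation with $p_j$ replaced by $0$ gives $\cC_L(\lambda)\le1$. The first two bounds follow from Theorem \ref{main}. The solution of (\ref{estimator}) has norm at most $\sqrt5$ and lies in the closed span of those $u_{jk},v_{jk}$ for which $\tau_j>0$. These functions belong to $\cH_G$. Taking $\lambda=1/(2n)$ and truncating the expansion of the solution far enough gives the third bound.

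In the rest of the proof we fix $j$ and write $m:=4^j$, $p:=p_j$ and $\tau:=\tau_j$. Note that $pm=2^j$, and that $n\tau\ge2^j$ implies $n\ge2m$.

(2) We apply Proposition \ref{lower} with $\Lambda_0:=\bC e_{j0}$, $\Sigma:=I/2$, $\cV:=\iota\cH_K$, $\beta:=p$ and $\lambda:=\tau$. For the $g_l$ we take the $2m$ functions $\sqrt t\,v_{jk}$ and $i\sqrt t\,v_{jk}$, where $t:=1/(288\pi^2n)$. Then $\sum_l\|g_l(x)\|_\Lambda^2=2mt\le1/4$ and $\|\Gamma\|=t$. As $s_j\ge1/3$ and $j\ge3$,
$$
e^{-1}\tr(S_\lambda\Gamma)-\|\Gamma\|\ge t\Bigl(\frac{2^{j+1}}{3e}-1\Bigr)\ge\frac{2^jt}9,\qquad4\pi^2n\beta\tr(\Gamma\Sigma^{-1}\Gamma)=16\pi^2nt^22^j=\frac{2^jt}{18}.
$$
Since also $\lambda\ge2^jt/9$, the sampling error is at least $2^jt/18$.

(3) Let $f_P:=\sum_k\theta_k\phi_{jk}$ with $\theta\in\bC^m$ and $|\theta|^2=\tau/4$, so that $\|f_P\|_{\cH_K}=1/2$. Let $\xi=f_P(x)+\varepsilon e_{j0}$, where $\varepsilon=\pm1/2$ is symmetric and independent of $x$. The groups decouple in (\ref{network}), so $f_\bz=\sum_k\hat\theta_k\phi_{jk}$. Put $a_l:=(e^{-ikx_l}:1\le k\le m)$, $R:=\frac1n\sum_la_la_l^*$, $\gamma:=\lambda/\tau$ and $M:=(1+\gamma)I+pR$. The normal equations give
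$$
M(\hat\theta-\theta)=-\gamma\theta+\frac{\sqrt p}n\sum_{l=1}^n\varepsilon_la_l .
$$
Given the inputs, the right side has mean square
$$
\frac{\gamma^2\tau}4+\frac{pm}{4n}\ge(1+\gamma^2)\frac{2^j}{4n}.
$$
The matrix $R$ has unit diagonal, and its other entries have mean square $1/n$. Thus $\bE\|pR\|^2\le p^2(m+m^2/n)\le3/2$ and $\bE\|M\|^2\le\frac{15}2(1+\gamma^2)$. By the Jensen inequality, $\bE\|M\|^{-2}\ge1/\bE\|M\|^2$. We conclude that $\bE\|f_\bz-f_P\|_\rho^2\ge\bE|\hat\theta-\theta|^2\ge2^j/(30n)$.

(4) We may assume that $\tau>0$. The functions $v_{jk}=(\phi_{jk}-u_{jk})/\sqrt p$, $1\le k\le m$, are orthogonal in $\cH_G$ with squared norm $2/(\tau p)$. For this family, $\|\iota Z\|_1=m$ and $\|Z\|_1^2=2m^2/(\tau p)$. The operator $\delta_xZ$ has real rank at most $2$, so $\|\delta_xZ\|_1^2\le2\|\delta_xZ\|_2^2=2m$. By Theorem \ref{well},
$$
\cM_n(G,\rho)\ge\frac1{8\pi^2}\Bigl(\frac1{\tau p}+\frac nm\Bigr)^{-1}.
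$$

For the final assertion, take the largest $j$ with $2\cdot4^j\le n$ in (2) and (3), and the largest $j$ with $4^j\le\sqrt n$ in (4).
\end{proof}

Part (2) applies to regularized least squares, spectral algorithms, gradient methods and empirical risk minimization with the kernel $K$, however they are tuned and whether or not they use $\rho$.

Other choices of $\tau_j$ yield two further facts. If we keep a single group and discard the other tasks, then $\Lambda$ has real dimension $d=2(4^j+1)$, and the ratio between (2) and (1) is of order $\sqrt d$. By Proposition \ref{classical} and Corollary \ref{alln}, no larger order is possible when $\kappa\le1$ and $n\|T\|\ge1$. If $\tau_j=8^{-j}/4$, then $\tr K(x,x)\le1$. In this case (\ref{network}) has risk of order at least $n^{-3/4}$ by (3), while the algorithm of Theorem \ref{free} has risk $O((\log n)/n)$. Neither of the two uses $\rho$.

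Part (4) has no scalar-valued analogue. For $\Lambda=\bR$, Proposition \ref{classical} and the Weyl eigenvalue inequalities give $\cC_{K+L}\le4(\cC_K+\cC_L)$. With many tasks, the cost of a refinement cannot be judged from the added kernel alone.

\section{Conclusion}

The sampling error of an operator-valued reproducing kernel is governed by the least norm of a feature map whose symmetric part is the ridge smoother. We have proved this up to an absolute constant for all bounded kernels, and have obtained a trace formula for the minimax risk in the absence of approximation error. For one task and for product kernels, the capacity reduces to a sum over eigenvalues. In general it does not, and an optimal algorithm may need a refinement of the given kernel. Two questions remain. We have not shown that the bound of Theorem \ref{main} can be attained without knowledge of the input distribution, and we do not know whether the logarithms in (\ref{instance}) are necessary.

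\end{document}
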